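# A Corrected Bethe Free Energy for Sparse Random Networks: Asymptotic Exactness at Every Weight Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a correction to the Bethe free energy, computed from local quantities, whose global minimum is asymptotically the true free energy. The setting is a uniformly wired random factor graph with $n$ nodes, bounded degrees, a finite alphabet and finitely many strictly positive tables. Nothing is assumed about the size or sign of the weights, or about replica symmetry. The correction compares the Bethe entropy with a second entropy, obtained by visiting the nodes of the unwrapped tree in the order given by a random walk. With high probability, the corrected function bounds the true free energy from above, up to $o(n)$, for all beliefs at once. For every $\varepsilon>0$, a fixed radius suffices to make the bound tight to within $\varepsilon n$. The proof also determines which local statistics can occur on such graphs, and gives a formula for the limiting free energy.

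## 1 INTRODUCTION

The fixed points of loopy belief propagation (BP) are stationary points of the Bethe free energy (Yedidia et al., 2005). Welling and Teh (2001) proposed to minimize this function directly. On binary networks with large random weights and small biases they found that this did no better than BP, and they asked whether the search or the objective was at fault.

The objective can be at fault even when almost all loops are long (see section 5). Unlike the mean field free energy, the Bethe free energy is not a bound in general. A minimizer is therefore drawn to beliefs that promise configurations which the network does not have. Can such beliefs be recognized by a local computation? And once they are removed, do the remaining beliefs give the right answer?

Earlier work answers parts of these questions. For attractive binary networks the Bethe free energy is a bound (Ruozzi, 2012), and it is asymptotically exact for locally tree-like ferromagnets in a uniform field (Dembo and Montanari, 2010). On random graphs the Bethe formula has been justified under replica symmetry assumptions (Bapst and Coja-Oghlan, 2016), (Coja-Oghlan and Perkins, 2016). Without those assumptions the Gibbs distribution still splits into approximate BP solutions (Coja-Oghlan and Perkins, 2019a), but this does not say which solutions to trust. Interpolation gives the existence of the limiting free energy, and variational formulas for it, under convexity conditions on the tables (Bayati et al., 2013), (Coja-Oghlan and Perkins, 2019b).

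We answer both questions affirmatively for random graphs of bounded degree with finitely many positive tables (Theorem 1). The main step is a necessary and sufficient condition for a random pattern on the tree to occur on the random graph (Theorem 2). Necessary conditions were given by Backhausz and Szegedy (2018), and sufficient ones by Backhausz et al. (2022).

Several tools are borrowed. Counting by "node entropy minus link entropy" appears in (Bowen, 2010b), (Vontobel, 2013) and (Bordenave and Caputo, 2015), and its monotonicity under message passing is the splitting argument of Bowen (2010a). Entropies along random orders are used by Kieffer (1975) and by Austin and Podder (2018). Our choice of order was suggested by spatial coupling (Kudekar et al., 2011). We also use planting (Achlioptas and Coja-Oghlan, 2008) and pinning (Montanari, 2008).

## 2 THE CORRECTED FREE ENERGY

Fix a finite alphabet $\Omega$ and a finite list of node *types*. A type says whether a node is a unit or a factor, gives its degree $d\ge1$, and gives a strictly positive table $\psi$ on its states. The states are $\Omega$ for a unit and $\Omega^d$ for a factor. A node of degree $d$ has $d$ numbered ports.

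There are $n$ nodes, and the fraction of each type tends to a positive limit. The units have $N$ ports in total, and so do the factors. The links of the graph $G$ form a uniformly random matching between these two sets of ports. We write $Q$ for its law, and "w.h.p." for "with probability tending to one". A *configuration* $x$ assigns states to the nodes which agree across every link, and

$$Z=\sum_x\prod_v\psi_v(x_v). \quad (1)$$

Boltzmann machines on random graphs with prescribed bounded degrees, with weights and biases from finite sets, are the case $\Omega=\{0,1\}$ with factors of degree two.

*Beliefs* $b$ consist of a distribution $b_v$ on the states of each node, such that the two ends of each link $e$ have the same marginal $b_e$. The Bethe free energy is

$$F_B=U-S,\qquad U(b)=-\sum_v\langle b_v,\ln\psi_v\rangle,\qquad S(b)=\sum_vH(b_v)-\sum_eH(b_e). \quad (2)$$

To define the correction, unwrap $G$ at a node into its tree of non-backtracking paths. Call the root $o$, and let $|w|$ be the distance of $w$ from it. We put two independent random objects on this tree.

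- The *Bethe field* $\sigma$. Draw $\sigma_o$ from $b_o$. Moving outwards, draw each $\sigma_w$ from $b_w$, conditioned on the symbol on the link towards the root.
- The *clock* $X$. Each link carries an independent increment, uniform on $[-\frac12,\frac12]$, whose sign depends on the direction of crossing. The time $X_w$ is the sum of the increments from $o$ to $w$.

The *sequential entropy* of radius $\rho$ predicts the root from the earlier nodes near it,

$$S_\rho(b)=\sum_{o\in G}H\big(\sigma_o\mid X,\ (\sigma_w:\ |w|\le\rho,\ X_w<0)\big). \quad (3)$$

Each term is a continuous function of the beliefs within distance $\rho$, and is non-increasing in $\rho$. Let $L$ be the largest value of $\ln(\max\psi/\min\psi)$ over the factor types. The corrected free energy is

$$F_\rho(b)=F_B(b)+L\sqrt{2N\Delta_\rho(b)},\qquad \Delta_\rho=\max(S_\rho-S,\,0). \quad (4)$$

**Theorem 1** *In the model above, let $\varepsilon>0$.*

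*(i) For every fixed $\rho$, w.h.p. all beliefs $b$ on $G$ satisfy $F_\rho(b)\ge-\ln Z-\varepsilon n$.*

*(ii) For every sufficiently large fixed $\rho$, w.h.p. there are beliefs $b$ on $G$ with $\Delta_\rho(b)\le\varepsilon n$ and $F_B(b)\le-\ln Z+\varepsilon n$.*

*Consequently, for every sufficiently large fixed $\rho$, w.h.p. $|\min_bF_\rho(b)+\ln Z|\le\varepsilon n$.*

The square root in (4) comes from a standard concentration inequality. Suppose $g(G)$ changes by at most $a$ when two links swap their ends. Exposing the matching link by link gives $\ln\mathbf E_Q\,e^{t(g-\mathbf E_Qg)}\le t^2a^2N/8$. Hence $g$ is concentrated on the scale $a\sqrt N$, and for every law $P$ on graphs,

$$|\mathbf E_Pg-\mathbf E_Qg|\le a\sqrt{N\,\mathrm{KL}(P\|Q)/2}. \quad (5)$$

For $g=\ln Z$ we can take $a=2L$.

## 3 ENTROPIES ON THE UNWRAPPED TREE

Let $T$ denote a rooted tree together with its types and port numbers. A *marking* gives each node a value in a fixed compact metric space. It is *finite* if that space is finite. The *statistics* of a marked graph are the law of its marked unwrapped tree at a uniformly random node. This law is *invariant*, meaning that

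$$\mathbf E\sum_{w\sim o}g(o,w)=\mathbf E\sum_{w\sim o}g(w,o)$$

for every non-negative function $g$ of the marked tree and two adjacent nodes (Aldous and Lyons, 2007). Invariant laws form a compact set under local weak convergence.

Let $\kappa$ be half the mean degree. A random link $e$ is obtained by biasing the root by its degree and choosing one of its ports. A $\sigma$-algebra is called invariant if it does not depend on the choice of root. Conditioning on it commutes with moving the root.

A law is *realizable* if, for each of its neighbourhoods, the probability that $G$ has a marking with statistics in that neighbourhood does not tend to zero. We use two facts.

**(R1)** The realizable laws form a compact set. For any open set containing it, w.h.p. all markings of $G$ have their statistics in that open set. This follows from compactness.

**(R2)** If new marks are computed at every node by the same measurable rule from a realizable marking and the clock increments, the result is realizable. To see this, approximate the rule in probability by one that is local and almost surely continuous. Apply it on $G$ with independent increments, and recall that w.h.p. $G$ has $o(n)$ cycles of any fixed length.

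A *labelling* $\lambda$ is a finite marking in which $\lambda_v$ records the type of $v$ and a label for each port, with both ports of a link carrying the same label $\lambda_e$. We write $\lambda\vee\lambda'$ for the labelling by pairs. For an invariant $\mathcal G$ containing $T$, put

$$\Sigma(\lambda)=H(\lambda_o\mid\text{type})-\kappa H(\lambda_e),\qquad \Sigma(\lambda\mid\mathcal G)=H(\lambda_o\mid\mathcal G)-\kappa H(\lambda_e\mid\mathcal G). \quad (6)$$

Fix attainable frequencies of node labels. Assigning the labels to nodes, and then matching ports with equal labels, we find by Stirling's formula

$$\#\{(G,\lambda)\text{ with these frequencies}\}=N!\,e^{n\Sigma(\lambda)+O(\ln n)}. \quad (7)$$

In an *exchange*, every node sends through each port a message computed from its label. Nodes append the messages they receive to their labels, and links append both of their messages $A,A'$. The node entropy grows by at most

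$$\kappa H(A\mid\lambda_e,A')+\kappa H(A'\mid\lambda_e,A)\le\kappa H(A,A'\mid\lambda_e).$$

So an exchange never increases $\Sigma(\lambda)$, nor, by the same argument, $\Sigma(\lambda\mid\mathcal G)$.

For a finite marking $V$, start from the labelling $(\text{type},V_v)$ with blank links. Perform $r$ exchanges, in each of which a node sends its whole label and the port number. We call the result $V^r$. Its node label describes the marked ball of radius $r$. Without marks we write $T^r$, and we have $\Sigma(T^r)\le\Sigma(T^0)=0$. By martingale convergence,

$$\Sigma(\lambda\mid T)=\lim_{R\to\infty}\big[\Sigma(\lambda\vee T^R)-\Sigma(T^R)\big]. \quad (8)$$

If $V$ is realizable, then (7) and Markov's inequality give $\Sigma(V^r\vee T^R)\ge0$ and $\Sigma(T^R)\ge0$. In that case, therefore,

$$\Sigma(T^R)=0,\qquad\Sigma(V^r\mid T)\ge0. \quad (9)$$

Finally, the *past entropy* of a finite marking $W$, given another marking $V$, is

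$$h(W\mid V)=H\big(W_o\mid T,X,V,\ (W_v:X_v<0)\big). \quad (10)$$

We write $h(W)$ when $V$ is absent. Given $T$, the clock is independent of the marks.

We need four lemmas, which are proved in appendices A to D. The first two say that past entropy bounds the number of markings. This is not the usual chain rule, because the clock does not define an order on a graph with cycles.

**Lemma 1** *For any invariant law of a labelling $\lambda$ and a finite marking $W$,*

$$\Sigma(\lambda\vee W^r\mid T)\le\Sigma(\lambda\mid T)+H\big(W_o\mid T,X,\lambda_o,\ (W_v:|v|\le r,\ X_v<0)\big).$$

**Lemma 2** *Let $\varepsilon>0$. Any invariant law of finite markings $(V,W)$ has a neighbourhood with the following property. For every $A>0$ and all large $n$, with probability at least $1-e^{-An}$, each marking $V$ of $G$ has at most $e^{n(h(W\mid V)+\varepsilon)}$ extensions $(V,W)$ with statistics in that neighbourhood.*

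The other two lemmas concern *general beliefs*. Here a state of a node is any tuple over some finite alphabet, with one coordinate per port and one spare coordinate, and marginals must agree across links. The beliefs of section 2 are a special case, and so are the point masses $\delta_\lambda$ of a labelling. The Bethe entropy per node is

$$s(b)=\mathbf EH(b_o)-\kappa\,\mathbf EH(b_e).$$

We write $u$ and $s_\rho$ for the corresponding versions of $U$ and $S_\rho$. The Bethe field $\sigma$ is regarded as a labelling, so that $\Sigma(\sigma)$ depends only on the mean belief of each type.

Nearly consistent beliefs can be *repaired*. By recoupling one coordinate at a time, a node belief can be given prescribed port marginals, at an $L^1$ cost at most the sum of the discrepancies. We always alter the factor end of a link.

**Lemma 3** *Consider an invariant law with general beliefs $b$, their Bethe field $\sigma$, a finite marking $Y$ (possibly depending on $\sigma$), and an invariant $\mathcal G$ containing $T$. Let $\mathcal F_t$ be generated by $\mathcal G$, $X$ and $(Y_v:X_v<t)$. Let $b^-_o$ and $b^+_o$ be the laws of $\sigma_o$ given $\bigcap_t\mathcal F_t$ and $\bigvee_t\mathcal F_t$ respectively. Then $b^-$ and $b^+$ are general beliefs, and*

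$$s(b^-)\ge s(b^+)+I(\sigma_o;Y_o\mid\mathcal F_0).$$

**Lemma 4** *Realizable general beliefs satisfy $s(b)\le\Sigma(\sigma)$.*

These lemmas lead to the following description of the random graph.

**Theorem 2** *Consider invariant laws with the limiting type frequencies of the model in section 2.*

*(a) A finite marking $V$ is realizable if and only if*

$$\Sigma(V^r)\ge h(V)\quad\text{for all }r. \quad (11)$$

*In that case, for each neighbourhood of its law, $G$ has w.h.p. a marking with statistics in that neighbourhood.*

*(b) The free energy per node $-\frac1n\ln Z$ converges in probability to $\varphi=\inf_x\,[u(\delta_x)-h(x)]$, where $x$ ranges over the invariant random configurations satisfying (11).*

## 4 PROOFS OF THE THEOREMS

Two constructions take us between the tree and the graph. The first plants a given law in a graph and bounds the cost of doing so. The second extracts beliefs from the true Gibbs distribution, following the idea of Coja-Oghlan and Perkins (2019a). They are proved in appendices E and F. In both, $b$ denotes beliefs in the sense of section 2.

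**Lemma 5** *Let $V$ satisfy (11), with the limiting type frequencies. Let $b_v$ be a function of $V_v$, and let $\sigma$ be the Bethe field. For every $\varepsilon>0$ and every neighbourhood of the law of $V$, there are laws $P$ on triples $(G,V,\sigma)$, with $\sigma$ a configuration of $G$, such that:*

*(a) the statistics of $V$ lie in that neighbourhood w.h.p., and $\mathbf E_PU(\delta_\sigma)=n\,u(b)+o(n)$;*

*(b) $H(\sigma\mid G,V)\ge n\,s(b)-o(n)$ and $H(V,\sigma\mid G)\ge n[h(V)+s(b)]-o(n)$;*

*(c) the law $P_G$ of the graph has $\mathrm{KL}(P_G\|Q)\le n[h(\sigma\mid V)-s(b)+\varepsilon]+o(n)$.*

**Lemma 6** *Suppose $-\frac1n\ln Z\to\varphi$ in probability. Then there is an invariant law of beliefs $b$ with $u(b)-h(\sigma\mid b)\le\varphi$, such that $(b,\sigma^{(1)},\dots,\sigma^{(K)})$ is realizable for every $K$. Here the $\sigma^{(k)}$ are Bethe fields, independent given $T$ and $b$.*

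**Proof of Theorem 2.** Let $V$ be realizable. Apply Lemma 3 to the point masses of $V^r$, with $Y=V$ and $\mathcal G$ generated by $T$. Then $s(b^+)=0$, and the information term equals $h(V)$. The beliefs $b^-$ are realizable by (R2), and they have the same means as the point masses. So Lemma 4 gives

$$\Sigma(V^r)\ge s(b^-)\ge h(V).$$

Conversely, assume (11) and fix $r$. Let $d(G)$ be the least total variation distance, over markings of $G$, between their radius $r$ statistics and those of $V$. Swapping the ends of two links changes $n\,d(G)$ by at most a constant depending on $r$. Use Lemma 5 with $b$ concentrated on a constant configuration, so that $s(b)=h(\sigma\mid V)=0$. Both $\mathbf E_Pd$ and $\mathrm{KL}/n$ can be made arbitrarily small. By (5), $\mathbf E_Qd\to0$. This proves (a).

For (b), let $x$ satisfy (11), and use Lemma 5 with $V=x$ and $b=\delta_x$. Then $\sigma=V$, and the Gibbs variational inequality gives

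$$\mathbf E_P[-\ln Z]\le\mathbf E_PU(\delta_\sigma)-H(\sigma\mid G)\le n[u(\delta_x)-h(x)]+o(n).$$

By (5), $\limsup\mathbf E_Q[-\frac1n\ln Z]\le\varphi$.

In the other direction, cover the realizable laws of configurations by finitely many neighbourhoods from Lemma 2, so small that $u$ varies by at most $\varepsilon$ on each. By (R1), w.h.p. they contain the statistics of all configurations of $G$. Each contributes at most $e^{n(-\varphi+2\varepsilon)}$ to $Z$. Since $\ln Z$ is concentrated, (b) follows. $\square$

**Proof of Theorem 1.** *(i)* First let $b$ be realizable beliefs taking finitely many values. By Theorem 2 we may use Lemma 5 with $V=b$. The Gibbs variational inequality gives $\mathbf E_P[-\ln Z]\le n[u(b)-s(b)]+o(n)$. Since $h(\sigma\mid b)\le s_\rho(b)$, inequality (5) yields

$$\varphi\le u(b)-s(b)+L\sqrt{2\kappa\max(s_\rho(b)-s(b),\,0)}. \quad (12)$$

Any realizable beliefs can be rounded to a finite net and repaired. The result takes finitely many values and is realizable by (R2). The right side of (12) is continuous in the law, so (12) holds for all realizable beliefs. At the statistics of beliefs on $G$, that right side equals $F_\rho(b)/n$. Statement (i) now follows from (R1) and Theorem 2(b).

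*(ii)* Take $b$ from Lemma 6. For each $k$, apply Lemma 3 to the field $\sigma^{(k)}$, with $Y=\sigma^{(k)}$ and $\mathcal G$ generated by $T$ and $b$. This produces beliefs $c^{(k)}$ with $s(c^{(k)})\ge h(\sigma\mid b)$.

Given $T$, $b$ and $X$, the $c^{(k)}$ are independent with mean $b$. Their product is realizable by (R2), and has the same means as $b^{\otimes K}$. So Lemma 4 gives

$$K\,h(\sigma\mid b)\le s\big(c^{(1)}\otimes\dots\otimes c^{(K)}\big)\le\Sigma\big(\sigma^{(1)}\vee\dots\vee\sigma^{(K)}\big)\le K\,s(b)+O(\ln K).$$

For the last step, the link entropy is at least $K\,\mathbf EH(b_e)$. The node entropy exceeds $K\,\mathbf EH(b_o)$ by at most the entropy of the sample counts, because these are sufficient for $b_o$.

Letting $K\to\infty$ we obtain $h(\sigma\mid b)\le s(b)$, and therefore $u(b)-s(b)\le\varphi$. Since $s_\rho(b)$ decreases to $h(\sigma\mid b)$, we can fix $\rho$ with $s_\rho(b)-s(b)<\varepsilon/2$.

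Now approximate $b$ by realizable beliefs with finitely many values, as in (i). By Theorem 2(a), $G$ has w.h.p. a marking whose statistics are as close to theirs as we wish. Repairing the small fraction of inconsistent links gives the required beliefs. They also serve for every larger $\rho$. $\square$

## 5 RELATION TO TAP AND TO CORRELATION DECAY

For small weights the Bethe free energy reduces to the TAP free energy (Welling and Teh, 2001). It has long been known that TAP solutions must satisfy an extra condition to be meaningful (Plefka, 1982). For dense Gaussian spin glasses, Chen et al. (2023) constructed a corrected TAP free energy that is exact at all temperatures. Theorem 1 is a counterpart for sparse graphs, in which $\Delta_\rho\approx0$ takes the place of Plefka's condition.

Some correction is necessary. Consider $n_u$ units with values $\pm1$, degree $d\ge3$ and no biases. Let half of the $m=dn_u/2$ weights be $W$, and the other half $-W$. Uniform unit beliefs, with the optimal pair beliefs, give

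$$-F_B=n_u\ln2+m\ln\cosh W.$$

Since $m\ge3n_u/2$, a union bound shows that w.h.p. every configuration violates a fixed fraction of the weights. Thus $\ln Z\le n_u\ln2+(1-c)Wm$, with $c>0$ independent of $W$. For large $W$ the uncorrected minimum is too low by an amount of order $n$, and a better search cannot help.

The correction vanishes when correlations decay. Suppose that, given $T$ and $b$, the root of the Bethe field becomes independent of the states at distance $R$ as $R\to\infty$. Apply Lemma 3 with $Y=\sigma$ and $\mathcal G$ generated by $T$ and $b$. Since $X_v<-R/2$ forces $|v|>R$, we have $b^-=b$. Hence $\lim_\rho s_\rho(b)\le s(b)$. Our criterion asks for less than this, because it looks only at those distant nodes that lie in the distant past.

## 6 DISCUSSION

On the random graphs considered here, there are always beliefs at which the Bethe free energy has the right value and the correction is negligible. Every belief whose value is too low by order $n$ is exposed by a local entropy gap of order $n$. This gives an exact answer to the question of when belief optimization has the right objective. The plain minimum equals $-\ln Z+o(n)$ if and only if, for every $\varepsilon>0$ and all large $\rho$, w.h.p. some belief within $\varepsilon n$ of that minimum has $\Delta_\rho\le\varepsilon n$.

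Theorem 2(a) does not involve the tables. With units of degree $d$ and factors of degree two, it shows together with (R1) that the set of coloured neighbourhood statistics of a random $d$-regular graph converges in probability. This is the local-global convergence asked about by Hatami et al. (2014).

The results have limits. They do not cover lattices, unbounded degrees or tables with zeros, and they concern the free energy rather than individual marginals. The radius $\rho$ comes from a compactness argument, so we have no bound on it. For fixed $\rho$ the function $F_\rho$ can be evaluated in $O(n)$ operations, but we do not claim that its global minimum is easy to find. By Theorem 1(i), however, any point reached by a descent method gives a valid bound up to $o(n)$.

## A PROOF OF LEMMA 1

Take a large integer $M$ and an independent $\theta_o$, uniform on $[0,M)$. Put $\theta_v=\theta_o+X_v \bmod M$. The joint law remains invariant. The $\sigma$-algebra $\mathcal P$ generated by $T$, $X$ and $\theta$ is invariant, and is independent of $(\lambda,W)$ given $T$. We may therefore condition on $\mathcal P$ in place of $T$.

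Cut $[0,M)$ into slabs of width $\gamma=1/M$. Starting from $\lambda$, process the slabs in increasing order. Each node with $\theta_v$ in the current slab appends $W_v$ to its label, and these new values are then spread by $r$ exchanges. Given $\mathcal P$, the final labelling is equivalent to $\lambda\vee W^r$.

The exchanges do not increase $\Sigma(\cdot\mid\mathcal P)$. Appending increases it by the conditional entropy of the appended value. The root appends exactly once. If $r\le\theta_o\le M-r$, it then already knows $W_v$ for all $|v|\le r$ with $X_v<-\gamma$. So the total increase is at most

$$H\big(W_o\mid T,X,\lambda_o,\ (W_v:|v|\le r,\ X_v<-\gamma)\big)+O(r/M).$$

Let $M\to\infty$. $\square$

## B PROOF OF LEMMA 2

Write $h=h(W\mid V)$. By martingale convergence, there is a predictive distribution for $W_o$, bounded away from zero, with mean logarithmic loss below $h+\varepsilon/2$, which uses the data in (10) only within some radius $r$. Its mean loss is a continuous function of the law of $(V,W)$. Our neighbourhood is the set where this loss is below $h+\varepsilon/2$.

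Consider the compact set of invariant laws of $(V,W^{(1)},\dots,W^{(K)})$ in which every copy has loss at most $h+\varepsilon/2$. Apply Lemma 1 with $\lambda=V^r$ to the $K$-tuple $\mathbf W$, and bound the conditional entropy by the loss of the product predictor. If $V$ takes $a$ values, then $\Sigma(V^r\mid T)\le\ln a$, so

$$\Sigma(V^r\vee\mathbf W^r\mid T)\le\ln a+K(h+\varepsilon/2).$$

By (7), (8) and $\Sigma(T^R)\le0$, each such law has a neighbourhood in which the expected number of markings is at most

$$\exp\big(n[\ln a+K(h+\varepsilon/2)+1]\big).$$

Finitely many of these neighbourhoods cover the set. If some $V$ has more than $e^{n(h+\varepsilon)}$ extensions, there are more than $e^{nK(h+\varepsilon)}$ such tuples. By Markov's inequality this has probability $O(e^{n(\ln a+1-K\varepsilon/2)})$. Choose $K$ large. $\square$

## C PROOF OF LEMMA 3

Moving the root across a link shifts all times by at most $\frac12$. Hence $\mathcal F_{-\infty}=\bigcap_t\mathcal F_t$ and $\mathcal F_\infty=\bigvee_t\mathcal F_t$ are invariant, and $b^\pm$ are consistent across links.

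For a link $e=(o,w)$, let $\mathcal G^w_t$ be generated by $\mathcal G$, the increments on $w$'s side of $e$, and the marks $Y_v$ on that side with $X_v-X_w<t$. Define $\mathcal G^o_t$ in the same way for the other side of $e$.

Condition on the type of the root, and call its neighbours $w_1,\dots,w_d$. The times $X_{w_j}$ are independent uniform variables, independent of everything else. So $H(\sigma_o\mid\mathcal F_t)$ is the average of

$$H\big(\sigma_o\mid\mathcal G^{w_1}_{t_1},\dots,\mathcal G^{w_d}_{t_d}\big)$$

over the unit cube centred at $(t,\dots,t)$, with $Y_o$ added to the conditioning when $t>0$.

The average of a bounded measurable function over this moving cube is Lipschitz in $t$. Its derivative is almost everywhere the sum, over $j$, of its average on the $j$-th front face minus its average on the $j$-th back face. Integrating, and including the jump at $t=0$, gives

$$H(\sigma_o\mid\mathcal F_{-\infty})-H(\sigma_o\mid\mathcal F_\infty)=I(\sigma_o;Y_o\mid\mathcal F_0)+\sum_{w\sim o}\int I\big(\sigma_o;\mathcal G^w_{t+\frac12}\mid\mathcal G^w_{t-\frac12},\mathcal G^o_t\big)\,dt. \quad (13)$$

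Each integral can only decrease when $\sigma_o$ is replaced by its coordinate $\sigma_e$. Make this replacement, and average over the type. For a random link put $f(t,t')=H(\sigma_e\mid\mathcal G^o_t,\mathcal G^w_{t'})$. By invariance, the sum in (13) becomes $\kappa$ times

$$\int\big[f(t,t-\tfrac12)-f(t,t+\tfrac12)+f(t-\tfrac12,t)-f(t+\tfrac12,t)\big]\,dt.$$

The integrand is $g(t)-g(t+\frac12)$, where $g(t)=f(t,t-\frac12)+f(t-\frac12,t)$ is non-increasing. So the integral equals $\frac12[g(-\infty)-g(\infty)]$.

After adding the independent increment of $e$, both $\sigma$-algebras in $g(t)$ lie between $\mathcal F_{t-1}$ and $\mathcal F_{t+1}$. The integral is therefore $H(\sigma_e\mid\mathcal F_{-\infty})-H(\sigma_e\mid\mathcal F_\infty)$. Inserting this in (13) proves the lemma. $\square$

## D PROOF OF LEMMA 4

We will show that a worst case for the inequality can be rounded to a marking with almost no past entropy.

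Fix the alphabet and $0<\varepsilon<1$. For general beliefs $c$, write $\tilde c=(1-\varepsilon)c+\varepsilon\cdot\text{uniform}$. Let $\Psi(c)=s(\tilde c)-\Sigma(\sigma)$, where $\sigma$ is the Bethe field of $\tilde c$. This is continuous in the law of $c$. By (R1) it has a maximizer among realizable laws, which we call $c$ from now on. It suffices to prove $\Psi(c)\le0$ and then let $\varepsilon\to0$. Constants below may depend on $\varepsilon$ and on the alphabet.

**Rounding.** Cover the space of belief vectors by a cubic grid of side $\delta$, and put $\gamma=\delta^{1/3}$. By averaging over shifts of the grid, we can arrange that $c_o$ is within $\gamma\delta$ of the boundary of its cell with probability $O(\gamma)$. Let $Y_v$ record the cell of $c_v$ and the set of its zero entries.

Apply Lemma 3 to $\tilde c$ and $Y$, with $\mathcal G$ generated by $T$. The resulting beliefs are $\tilde c^\pm$, where $c^\pm=\mathbf E[c\mid\mathcal F_{\pm\infty}]$. Both are realizable by (R2), and both have the same means as $c$.

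**Rounding loses only $O(\delta^3)$.** Put $c_t=c^++t(c-c^+)$ and $g(t)=s(\tilde c_t)$. The entries of $c-c^+$ are at most $\delta$ in size, and those of $\tilde c_t$ are bounded below. So $g'''=O(\delta^3)$ on $[0,1]$. Also $g'(0)=0$, because $\mathbf E[c-c^+\mid\mathcal F_\infty]=0$.

Next we claim that $g'(1)\le0$. For $\tau>0$ the vectors $c_{1+\tau}$ are consistent across links, but may have negative entries. Where $c$ vanishes, so does $c^+$. A negative entry can therefore occur only where $0<c<\tau$, and it has size at most $\tau$. The expected negative mass is thus $o(\tau)$.

Removing this mass, normalizing and repairing gives realizable beliefs at expected distance $o(\tau)$ from $c_{1+\tau}$. All entropies in $\Psi$ are Lipschitz in this range, and $c_{1+\tau}$ has the same means as $c$. So maximality gives $g(1+\tau)\le g(1)+o(\tau)$, as claimed.

The trapezoid rule for $g'$ now gives

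$$s(\tilde c)-s(\tilde c^+)\le\tfrac12[g'(0)+g'(1)]+O(\delta^3)\le O(\delta^3). \quad (14)$$

**The rounded beliefs are predictable.** Maximality also gives $s(\tilde c^-)\le s(\tilde c)$. By Lemma 3 and (14),

$$I(\sigma_o;Y_o\mid\mathcal F_0)=O(\delta^3).$$

Let $p=\mathbf E[c_o\mid\mathcal F_0]$ and $p'=\mathbf E[c_o\mid\mathcal F_0,Y_o]$. Pinsker's inequality gives $\mathbf E|p-p'|^2=O(\delta^3)$.

The point $p'$ lies in the cell of $c_o$. Distance to the boundary, truncated at $\gamma\delta$, is concave on that cell. By Jensen's and Markov's inequalities, $p'$ is within $\gamma\delta/2$ of the boundary with probability $O(\gamma)$. Hence $p$ lies in the wrong cell with probability

$$O(\gamma)+O\big(\delta^3/(\gamma\delta)^2\big)=O(\delta^{1/3}).$$

By Fano's inequality, the entropy of the cell given $\mathcal F_0$ is $O(\delta^{1/3}\ln(1/\delta))$. The cell determines the set of zero entries unless some entry lies in $(0,\delta]$, and the probability of this tends to zero. The number of possible zero sets is fixed. Thus $h(Y)\to0$ as $\delta\to0$.

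**Conclusion.** By martingale convergence, Lemma 1 and (9),

$$s(\tilde c^+)=\lim_{r\to\infty}\big[\Sigma(\sigma\vee Y^r\mid T)-\Sigma(Y^r\mid T)\big]\le\Sigma(\sigma\mid T)+h(Y).$$

The labelling $\sigma\vee T^R$ arises from $\sigma$ by exchanges, so (8) and (9) give $\Sigma(\sigma\mid T)\le\Sigma(\sigma)$. Together with (14), this shows $\Psi(c)\le h(Y)+O(\delta^3)$. Let $\delta\to0$. $\square$

## E PROOF OF LEMMA 5

Apply Lemma 2 with tolerance $\varepsilon/2$, once to $V$ alone and once to $\sigma$ given $V$. Choose $r\ge1$ so large that any law agreeing with that of $(V,\sigma)$ on the ball of radius $r$ lies inside both resulting neighbourhoods, and inside the prescribed one. Put $\lambda=V^r$. Since $\lambda_v$ determines $b_v$ and $\lambda_e$ determines $b_e$,

$$\Sigma(\lambda\vee\sigma)=\Sigma(\lambda)+s(b)\ge h(V)+s(b). \quad (15)$$

The probabilities of the labels of $\lambda\vee\sigma$ solve a finite homogeneous linear system with integer coefficients. It says that each link label is equally frequent on unit ports and on factor ports. Rational solutions with the same support come arbitrarily close, and each of them yields a finite labelled graph.

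In any matching that respects the link labels, $\lambda$ is the true radius $r$ view of the marks, by induction on $r$. Take disjoint copies of these finite graphs. Wire, mark and configure the leftover nodes arbitrarily, and give them their true labels. For every $n$ this gives a graph with the prescribed types, and the label frequencies can be made to converge to those of $\lambda\vee\sigma$. If $b=\delta_V$, we choose $V=\sigma$ on the leftover nodes too.

Let $P$ be uniform on all triples $(G,\lambda,\sigma)$ with exactly these frequencies. Given the labels, $G$ is a uniform matching within each class of link labels. By the usual exploration of one or two neighbourhoods, its statistics converge in probability to the tree process that draws each node label given the label of the link towards the root.

In that process $V$ has the correct law up to radius $r$. Given $\lambda$, the field $\sigma$ is the Bethe field, because a step outwards has probability $\Pr(\lambda_w\mid\lambda_e)\,b_w(\sigma_w\mid\sigma_e)$. So the statistics lie in all three neighbourhoods w.h.p., and (a) holds.

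By (7),

$$H(G,V,\sigma)=\ln N!+n\Sigma(\lambda\vee\sigma)+o(n),\qquad H(G,V)\le\ln N!+n\Sigma(\lambda)+o(n).$$

With $H(G)\le\ln N!$ and (15), these give (b). They also give

$$\mathrm{KL}(P_G\|Q)=\ln N!-H(G)=H(V,\sigma\mid G)-n\Sigma(\lambda\vee\sigma)+o(n). \quad (16)$$

A graph carries at most $e^{O(n)}$ pairs $(V,\sigma)$, so $P_G\le e^{O(n)}Q$. Since $A$ is arbitrary in Lemma 2, its conclusions hold w.h.p. under $P$ as well. Therefore

$$H(V,\sigma\mid G)\le n[h(V)+h(\sigma\mid V)+\varepsilon]+o(n).$$

Inserting this and (15) in (16) proves (c). $\square$

## F PROOF OF LEMMA 6

Let $G_t$ be $G$ with $t$ random links cut. The two ends of a cut link need no longer agree. Since the tables are positive, this changes $\ln Z$ by $O(t)$.

Fix a radius $r$. A *probe* consists of three balls of radius $r$ in $G_t$. They are centred at a random cut unit port, a random cut factor port, and a random node, all chosen independently. Draw $j$ uniformly from $\{0,\dots,k-1\}$, and observe a Gibbs sample on $j$ independent probes. Let $\mu$ be the resulting conditional distribution, and $b$ its marginals. The states on a probe have entropy at most a constant $C_r$. We need three properties of $\mu$.

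**Its free energy is right.** The quantity $U(b)-H(\mu)+\ln Z(G_t)$ is non-negative. Its mean is the entropy of the observed states, which is at most $kC_r$.

**Two random balls are nearly independent.** By the chain rule, the information that $k$ probes carry about one further probe is a sum of $k$ terms, and this sum is at most $C_r$. So two fresh probes have expected mutual information at most $C_r/k$ under $\mu$. By Pinsker's inequality, their joint law is at expected distance $O(\sqrt{C_r/k})$ from a product.

**It nearly splits across a random link.** Cut one more random link $e$ to obtain $G_{t+1}$. Given $G_{t+1}$, the two ports of $e$ are independent and uniform among the cut ports of their sides. The $j$ probes can be coupled with probes of $G_{t+1}$ chosen independently of $e$. The coupling fails, or a probe touches $e$, with probability $O(k/t)+o(1)$.

By the previous paragraph, applied to $G_{t+1}$, the balls at the two ends of $e$ are nearly independent there given the observations. Restoring $e$ means conditioning on the equality of its two symbols. This event has probability at least a constant $c>0$, whatever the observations, because the factor's table is positive and its coordinate on $e$ is unconstrained. So restoring $e$ increases the probability of any observation by at most $1/c$, and total variation errors by a factor $O(1/c)$.

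A product law conditioned on this equality makes the two sides independent given the symbol on $e$. Hence $\mu$ has that property on the two balls, up to an expected error $O(\sqrt{C_r/k}+k/t)+o(1)$.

Now let $r$, $k$ and $t$ tend to infinity slowly with $n$, so that these errors vanish and $t+kC_r=o(n)$. By the third property, adding one node at a time, the law of $\mu$ on a typical ball of fixed radius approaches the Bethe field of $b$. By the second property and Chebyshev's inequality, the statistics of $b$ together with $K$ independent samples from $\mu$ concentrate around their mean. So they approach the statistics of $b$ extended by $K$ independent Bethe fields.

The statistics of $b$, viewed as a marking of $G$, are a random point of a compact space. Choose a law in the support of a subsequential limit of their distribution. Only $o(n)$ links were cut, so this is a law of consistent beliefs. By what we have just shown, its extension by $K$ Bethe fields is realizable for every $K$.

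Finally, let $Y$ be a finite rounding of these beliefs whose cell boundaries have probability zero. With probability bounded away from zero along the subsequence, the statistics of $b$ are as close as we wish to the chosen law. Lemma 2 then gives $H(\mu)\le n[h(\sigma\mid Y)+\varepsilon]+o(n)$. By the first property, $U(b)-H(\mu)=n\varphi+o(n)$ w.h.p. Hence

$$u(b)-h(\sigma\mid Y)\le\varphi.$$

As the rounding is refined, $h(\sigma\mid Y)$ decreases to $h(\sigma\mid b)$. $\square$
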